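# The Risk Inflation of Mixtures of *g* Priors in Orthogonal Regression

Claude

*Autonomous unpublished manuscript*

We determine how closely Bayesian model averaging under mixtures of $g$ priors can track the risk of an oracle that knows the true model. The setting is normal regression with $n$ observations, $p$ orthogonal predictors, $\nu=n-1-p\ge1$ residual degrees of freedom, and the usual reference prior on the unknown variance. The model probabilities and the proper prior on $g$ in each model are arbitrary. As $\min(p,\nu)\to\infty$, the least attainable risk inflation of the posterior mean is asymptotic to
$$\max\{2,(n-1)/\nu\}\,\log\min(p,\nu).$$
It therefore departs from the classical value $2\log p$ once $p/n$ passes $1/2$. The lower bound extends to all proper, spherically symmetric priors on the standardized coefficients. In contrast, if $p\ge(n-1)/2$ and $\nu/\log p\to\infty$, mixtures with a separate $g$ for each coefficient attain $(2+o(1))\log p$.

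KEY WORDS: Bayesian model averaging; Conditional Lindley paradox; Hyper-$g$ prior; Information paradox; Oracle inequality; Unknown variance.

## 1. INTRODUCTION

One reason to average over regression models is to estimate the mean nearly as well as if the relevant predictors were known. Let
$$\mathbf Y\sim \mathrm N(\mathbf 1_n\alpha+\mathbf X\beta,\ \mathbf I_n/\phi),\qquad \mathbf X^T\mathbf 1_n=0,\quad \mathbf X^T\mathbf X=\mathbf I_p,$$
with $\alpha$, $\beta$, and the precision $\phi$ unknown. The design is orthogonal throughout. Put $N=n-1\ge3$ and $\nu=N-p\ge1$. For $\gamma\subseteq\{1,\dots,p\}$ of size $p_\gamma$, model $\mathcal M_\gamma$ sets $\beta_j=0$ for $j\notin\gamma$. The null and full models are $\mathcal M_0$ and $\mathcal M_F$.

Under model averaging the mean is estimated by $\mathbf 1_n\bar Y+\mathbf X\hat\beta$, where $\hat\beta=\mathbb E[\beta\mid\mathbf Y]$. If $\beta$ has $k(\beta)$ nonzero entries, least squares in the true model has risk $\{1+k(\beta)\}/\phi$. The *risk inflation* of Foster and George (1994) is the worst ratio of the two risks,
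$$\mathrm{RI}=\sup_{\beta,\phi}\frac{1+\phi\,\mathbb E\|\hat\beta-\beta\|^2}{1+k(\beta)}.\tag{1}$$
Least squares in the full model has $\mathrm{RI}=p+1$. With known variance the optimal value is asymptotic to $2\log p$ (Foster and George 1994; Donoho and Johnstone 1994; see also Peng 2025).

Liang, Paulo, Molina, Clyde, and Berger (2008) showed that suitable priors on the scale $g$ of Zellner's (1986) prior remove the information paradox and give consistent predictions for fixed $p$. They compared the resulting risks with the oracle's by simulation in an orthogonal design. Two of the questions they left open are what happens when $p$ is near $n$, and whether multivariate or independent mixtures of $g$ priors should be preferred.

The closest later work is that of Som, Hans, and MacEachern (2014, 2016). They proved that when one coefficient diverges, the hyper-$g$ prior discards other nonzero coefficients, and they named this the conditional Lindley paradox. They found the same behavior for the priors of Maruyama and George (2011) and Bayarri, Berger, Forte, and García-Donato (2012). Their remedy, extended by Porwal and Rodriguez (2024), is to use several scales. These negative results concern particular priors and do not say how well the best mixture can do.

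On the positive side, Gao, van der Vaart, and Zhou (2020) obtained rate-optimal oracle inequalities with a spherically symmetric prior on the mean, using a likelihood with a fixed noise scale. Giraud (2008) obtained logarithmic oracle inequalities with unknown variance by adapting the exponential weights of Leung and Barron (2006). For independent priors and known variance, the role of heavy tails was studied by Johnstone and Silverman (2004) and Castillo and van der Vaart (2012).

Here we optimize (1) over all mixtures of $g$ priors. As $\min(p,\nu)\to\infty$, the optimum is asymptotic to
$$\Lambda=\max\left(2,\frac N\nu\right)\log\min(p,\nu).\tag{2}$$
For $p\ge N/2$ and $\nu/\log p\to\infty$, we also show that a mixture of independent $g$ priors avoids the excess over $2\log p$. This answers both questions for orthogonal designs under criterion (1).

Section 2 describes the priors. Section 3 states the lower bound, Section 4 constructs a mixture that attains it, and Section 5 treats independent mixtures. Section 6 discusses the scope of the results. The longer proofs are in the appendixes.

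## 2. MIXTURES OF *g* PRIORS

Let $y=\mathbf X^T\mathbf Y$, and let $y_\gamma$ be $y$ with the coordinates outside $\gamma$ set to 0. Write $S$ for the residual sum of squares of the full model, and put
$$T=S+\|y\|^2,\qquad S_\gamma=S+\sum_{j\notin\gamma}y_j^2,\qquad R_\gamma^2=1-S_\gamma/T.$$
All our estimators are scale equivariant, so we compute risks at unit precision. Then $y=\beta+z$, with $z\sim\mathrm N(0,\mathbf I_p)$ independent of $S\sim\chi^2_\nu$.

### 2.1 Bayes Factors and Posterior Means

In every model $(\alpha,\phi)$ has prior density $1/\phi$. A *mixture of $g$ priors* consists of model probabilities $\Pr(\mathcal M_\gamma)\ge0$ and proper distributions $\pi_\gamma$ with
$$\beta_\gamma\mid g,\phi,\mathcal M_\gamma\sim\mathrm N\big(0,(g/\phi)\mathbf I\big),\qquad g\mid\mathcal M_\gamma\sim\pi_\gamma.$$
Both ingredients may depend on $n$, $p$, and $\gamma$ in any way. By Liang et al. (2008, sec. 3), the Bayes factor of $\mathcal M_\gamma$ against $\mathcal M_0$ is $B_\gamma(R_\gamma^2)$, where
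$$B_\gamma(r)=\int(1+g)^{(N-p_\gamma)/2}\{1+g(1-r)\}^{-N/2}\,\pi_\gamma(dg).\tag{3}$$
The posterior mean of $\beta$ in $\mathcal M_\gamma$ is $\mathbb E[g/(1+g)\mid\mathcal M_\gamma,\mathbf Y]\,y_\gamma$.

More generally, call the prior *spherical* if in each model $\sqrt\phi\,\beta_\gamma$ has a proper, rotation-invariant distribution that is free of $(\alpha,\phi)$. Such priors do not depend on the orthonormal basis chosen for a model. Every mixture of $g$ priors is spherical.

**Lemma 1.** Under a spherical prior, the Bayes factor and posterior mean of $\mathcal M_\gamma$ have the forms $B_\gamma(R_\gamma^2)$ and $c_\gamma(R_\gamma^2)y_\gamma$. There are finite constants $C_*,c_*\ge1$, depending on the prior and on $n$, such that:

(a) $B_\gamma$ is a power series on $[0,1)$ with nonnegative coefficients;

(b) $B_F(r)\le C_*(1-r)^{-\nu/2}$;

(c) $0\le c_\gamma(r)\le\min(c_*,1/r)$.

For a mixture of $g$ priors we may take $C_*=c_*=1$.

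*Proof.* Put $\theta=\sqrt\phi\,\beta_\gamma$, $x=\sqrt{\phi T}$, and $R=R_\gamma$, and let $\theta_1$ be the component of $\theta$ along $y_\gamma$. With respect to $dx$ and the prior on $\theta$, the posterior density is proportional to
$$x^{N-1}\exp(-x^2/2+xR\theta_1-\|\theta\|^2/2).$$
Thus $B_\gamma(R^2)=\mathbb E[\cosh(xR\theta_1)e^{-\|\theta\|^2/2}]$, where $x\sim\chi_N$ and $\theta$ is drawn independently from its prior. This is at most $\mathbb E e^{x^2R^2/2}<\infty$, and expanding the hyperbolic cosine gives (a).

Under the null model $xy/\sqrt T$ is standard normal, so $B_F(R_F^2)$ has mean 1. Since $B_F$ is nondecreasing, $B_F(r)\le1/\Pr(R_F^2\ge r)$ with $R_F^2\sim\mathrm{Beta}(p/2,\nu/2)$. This gives (b).

By symmetry, $c_\gamma=\mathbb E[\theta_1/x\mid\mathcal M_\gamma,\mathbf Y]/R\ge0$. It is bounded for $R\le1/2$, because $\theta_1\sinh(xR\theta_1)/(xR)\le\theta_1^2\cosh(xR\theta_1)$. Integration by parts in $x$ gives
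$$R^2c_\gamma=1-(N-2)\,\mathbb E[x^{-2}\mid\mathcal M_\gamma,\mathbf Y]\le1,$$
which proves (c). Finally, $g/(1+g)\le1$, and for the full model the integrand in (3) is at most $(1-r)^{-\nu/2}$. ∎

We will also use the fact that small models cannot fit much of the noise.

**Lemma 2.** For each $\eta\in(0,1)$ there are $\zeta\in(0,1)$ and $c>0$ such that, with $m=\lceil\zeta N\rceil$, the event
$$\mathcal E=\Big\{e^{-\eta}\le S/\nu\le e^{\eta},\quad S+\|z\|^2\le e^\eta N,\quad \min_{p_\gamma\le m}S_\gamma\ge e^{-\eta}N\Big\}$$
has probability $1-O(e^{-c\nu})$, uniformly in $\beta$.

*Proof.* Each $S_\gamma$ in the minimum is stochastically at least $\chi^2_{N-m}$, and there are at most $(eN/m)^m$ of them. Apply chi-squared tail bounds and take $\zeta$ small. ∎

### 2.2 A Common Prior on *g*

The default choices use the same $\pi_\gamma$ in every model. The following is the risk version of the paradox of Som et al. (2016).

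**Proposition 1.** Let $p\ge2$ and $\Pr(\mathcal M_{\{1\}})>0$. If $\pi_\gamma=\pi$ for all $\gamma$ and $\int(1+g)^{(n-2)/2}\pi(dg)=\infty$, then $\mathrm{RI}=\infty$.

*Proof.* Let $\beta=(\beta_1,\beta_2,0,\dots,0)$, fix the noise, and send $\beta_1\to\infty$. Then $B_{\{1\}}\to\infty$, while the Bayes factors of models that omit predictor 1 stay bounded. For $\gamma\supsetneq\{1\}$, splitting (3) at any $g_0$ gives
$$B_\gamma\le(1+g_0)^{N/2}+(1+g_0)^{-1/2}(S_{\{1\}}/S)^{N/2}B_{\{1\}}.$$
Hence the posterior concentrates on $\mathcal M_{\{1\}}$, and $\hat\beta_2\to0$. By Fatou's lemma the lower limit of the risk is at least $\beta_2^2$, which is arbitrary. ∎

This covers the Zellner–Siow prior, and the hyper-$g$ and hyper-$g/n$ priors with $2<a\le4$. The argument fails when $\pi_\gamma$ varies with the model, and Section 4 shows that its conclusion can then fail as well.

## 3. A LOWER BOUND

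**Theorem 1.** For every $\delta\in(0,1)$ there are constants $d_0$ and $a_0$ such that (a) and (b) hold whenever $\min(p,\nu)\ge d_0$.

(a) Every spherical prior has $\mathrm{RI}\ge(1-\delta)\Lambda$.

(b) For a mixture of $g$ priors with $\Pr(\mathcal M_F)\le\Pr(\mathcal M_0)$, this remains true when the supremum in (1) is restricted to $\sqrt\phi\max_j|\beta_j|\le n^{a_0}$.

Moreover, there is an absolute constant $c>0$ such that every spherical prior has $\mathrm{RI}\ge cN/\nu$ whenever $p\ge N/2$ and $\nu\ge1$.

Appendix A contains the proof. Part (b) applies to the uniform prior on models and to the uniform prior on model size. The last assertion shows that at the minimal sample size $n=p+2$, no mixture of $g$ priors improves on the risk inflation of least squares by more than a constant factor.

Informally, the reason for the bound when $p>N/2$ is as follows. Propriety limits the growth of the full model's Bayes factor to $(1-R^2)^{-\nu/2}$. Suppose that one coefficient is large. The full model must still win when it is needed, so on average its competitors can grow no faster. Even two small models are then compared as if there were only $\nu$ observations, and a coefficient of size $h$ multiplies its inclusion odds by only about $\exp\{\nu h^2/(2N)\}$. To keep the total error on the noise coordinates near $N/\nu$, their inclusion probabilities must be about $\nu^{-1/2}$ or less. So the coefficient is missed until $h^2$ reaches $(N/\nu)\log\nu$.

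## 4. A MIXTURE THAT ATTAINS THE BOUND

**Theorem 2.** For every $\delta>0$ and all sufficiently large $\min(p,\nu)$, there is a mixture of $g$ priors with $\mathrm{RI}\le(1+\delta)\Lambda$. It gives every model positive probability, and $B_\gamma(r)\to\infty$ as $r\to1$ for every nonnull model.

The last property says that the information paradox is avoided. The construction has two stages.

### 4.1 Tempered Model Averages

Fix $\eta\in(0,1/10)$, take $m$ from Lemma 2, and assume $\nu\ge7$. Put $L=\log\min(p,\nu)$ and $\kappa_0=(\nu-1)/2$. For $\kappa\in[\kappa_0,N/2]$ define
$$\tau=2\kappa/N,\qquad\lambda_1=e^{3\eta}\max(1/2,\tau)L,\qquad\lambda_2=\sqrt L.$$
For $a=1,2$, let $P_a$ be the distribution on models that includes predictors independently with odds $e^{-\lambda_a}$. Set
$$w_\gamma(\kappa)=N^\kappa\{P_1(\gamma)+e^{-4\eta\kappa}P_2(\gamma)\}\,1\{p_\gamma\le m\}+\nu^\kappa e^{-8\eta\kappa}\,1\{p_\gamma=p\}\tag{4}$$
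and
$$\tilde\beta(\kappa)=\frac{\sum_\gamma w_\gamma(\kappa)S_\gamma^{-\kappa}\,y_\gamma}{\sum_\gamma w_\gamma(\kappa)S_\gamma^{-\kappa}}.$$
The three terms in (4) serve sparse, intermediate, and dense coefficient vectors. The exponent $\kappa$ plays the role of the inverse temperature in the weights of Leung and Barron (2006) and Giraud (2008).

**Lemma 3.** As $\min(p,\nu)\to\infty$, uniformly in $\beta$,
$$\mathbb E\sup_{\kappa_0\le\kappa\le N/2}\|\tilde\beta(\kappa)-\beta\|^2\le\{e^{14\eta}+o(1)\}\{1+k(\beta)\}\Lambda.$$

### 4.2 The Prior

We now let the exponent fall slowly from $N/2$ to $\kappa_0$ as $g$ grows. For $0<\epsilon<1$ define
$$\kappa(s)=\max\{\kappa_0,\ N/2-\epsilon\max(s,0)\},\qquad K(s)=\int_0^s\kappa(t)\,dt.$$
Give $(\gamma,s)$, where $s=\log g$, the joint prior density proportional to
$$\{w_\gamma(\kappa(s))+\epsilon\}\,e^{K(s)}(1+e^s)^{-(N-p_\gamma)/2}.\tag{5}$$
This is proper because $\kappa_0<\nu/2$. The device of offsetting prior dispersion through the model probabilities appears in Dellaportas, Forster, and Ntzoufras (2012) and Gao et al. (2020).

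**Lemma 4.** Under (5), $\hat\beta$ lies within distance $C\sqrt{\epsilon S}$ of the convex hull of $\{\tilde\beta(\kappa):\kappa_0\le\kappa\le N/2\}$. The constant $C$ depends only on $n$, $p$, and $\eta$.

Both lemmas are proved in Appendix B.

*Proof of Theorem 2.* By Lemma 4,
$$\|\hat\beta-\beta\|\le\sup_\kappa\|\tilde\beta(\kappa)-\beta\|+C\sqrt{\epsilon S}.$$
Choose $\eta$ with $e^{14\eta}<1+\delta$, and then $\epsilon$ with $C^2\epsilon\nu\le1$. Lemma 3 and Minkowski's inequality give the risk bound. By (3) and monotone convergence, the limit of $B_\gamma(r)$ as $r\to1$ is at least a positive multiple of $\int e^{K(s)}ds=\infty$. ∎

## 5. INDEPENDENT MIXTURES

We next give up invariance to the basis. Keep the prior $1/\phi$ and let
$$\beta_j\mid g_j,\phi\sim\mathrm N(0,g_j/\phi)\ \text{ independently},\qquad 1+g_j=v/b_j,\tag{6}$$
where $g_j=0$ means that predictor $j$ is excluded. Fix $\xi\in(0,1/100)$ and put $\omega=p^{-1-6\xi}$. The variables $v,b_1,\dots,b_p$ are independent. Before normalization:

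- each $b_j$ has unit mass at 1 and density $\omega b^{-1/2}$ on $(0,1)$;
- $v$ has unit mass at 1 and density $e^{-\xi^2\nu}v^{-2}$ on $(1,\infty)$.

When $v=1$, predictors enter independently, each with its own hyper-$g$ prior with $a=3$. The rare event $v>1$ allows for dense coefficient vectors. The product of a global and a local scale follows the pattern of Carvalho, Polson, and Scott (2010).

**Theorem 3.** Suppose that $p\ge N/2$, $p\to\infty$, and $\nu/\log p\to\infty$. Under (6),
$$\mathrm{RI}\le\{(1+7\xi)(1+11\xi)+o(1)\}\,2\log p.$$

The proof is in Appendix C. Letting $\xi$ tend to 0 slowly gives $(2+o(1))\log p$, which no estimator can improve (Section A.1). Table 1 compares the two classes.

*Table 1. Asymptotic value of the least risk inflation in orthogonal designs*

| Regime | Mixtures of $g$ priors | Independent mixtures |
|---|---|---|
| $p=n/2$ | $2\log n$ | $2\log n$ |
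| $p=.9n$ | $10\log n$ | $2\log n$ |
| $\nu=\sqrt n$ | $\tfrac12\sqrt n\log n$ | $2\log n$ |
| $\nu=\log^2n$ | $2n\log\log n/\log^2n$ | $2\log n$ |

## 6. DISCUSSION

In orthogonal designs, one scale per model costs nothing in asymptotic risk inflation up to $p=n/2$, provided that its prior may depend on the model. Beyond that point the cost is set by the residual degrees of freedom of the full model. By Theorem 1, no other spherical prior avoids it. The mechanism involves the unknown variance. Moran, Ročková, and George (2019) described a different difficulty with variance-scaled priors in high dimensions, namely underestimation of the variance.

The results concern the posterior mean and a worst-case criterion. For an unrestricted prior, the coefficients used in the lower bound depend on the prior and may be very large. Theorem 1(b) makes them polynomial in $n$ when the full model is no more probable than the null model. The prior (5) is designed to prove sharpness, and we do not claim that it meets that restriction or recommend it for routine use. We have not determined the optimum for correlated designs or for a prescribed prior on models.

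## APPENDIX A: PROOF OF THEOREM 1

### A.1 The Case $p\le N/2$

Here $\Lambda=2\log p$. This bound is classical and holds for all estimators and all $\nu$ (compare Donoho and Johnstone 1994). We recall the standard argument.

Fix $k$ with $(1-\delta/2)k/(k+2)>1-\delta$. Take $k$ disjoint blocks of $\lfloor p/k\rfloor$ coordinates. In each block, independently, place one coefficient $h=\{2(1-\delta/2)\log p\}^{1/2}$ at a uniformly chosen position. The posterior probability of the true position $j$ is at most $\exp\{h(h+z_j-\max_i z_i)\}$, where the maximum is over the rest of the block. This tends to 0 in probability. The Bayes risk is therefore at least $(1-o(1))kh^2$, which proves (a) and (b) in this case.

### A.2 Reduction for $p\ge N/2$

We prove a slightly more general statement. Consider any sequence of problems and spherical priors with $p\ge N/2$, and numbers $d\in[\nu,N]$ with $d\to\infty$. Put $I=(N/d)\log d$. We claim that eventually
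$$\mathrm{RI}\ge(1-\delta)I.\tag{A.1}$$
Taking $d=\nu$ gives (a). Taking $\delta=1/2$ and $d=\max(\nu,d_0)$ gives the last assertion of the theorem for $N\ge d_0$. For smaller $N$ it follows from $\mathrm{RI}\ge1$.

We may assume $\mathrm{RI}\le I$. For (b) we assume this only for the restricted supremum, and we check that all coefficients used are at most $n^{a_0}$. Keep $k$ as in Section A.1, and let $\eta>0$ be a small constant depending only on $\delta$.

Let $q_j$ be the posterior probability that $j\in\gamma$, conditional on $1\in\gamma$. Consider parameters with
$$\beta_1\ge c_*n^{10},\qquad|\beta_j|\le n^4\quad(j\ge2).$$
Call the data *regular* if $\|\hat\beta-\beta\|\le n^2$, $\|z\|\le n$, and $1/n\le S\le n^2$. The risk is at most $(p+1)I\le n^2$, so the data are regular with probability tending to 1, uniformly over these parameters. For regular data $S_{\{1\}}\le3n^9$, and
$$\vartheta:=|\hat\beta_1/y_1-1|+S_{\{1\}}/y_1^2=O(n^{-8}/c_*).$$
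We have $\hat\beta_j=y_j\sum_{\gamma\ni j}\Pr(\mathcal M_\gamma\mid\mathbf Y)c_\gamma$. Also, Lemma 1(c) gives $c_\gamma\le1+S_{\{1\}}/y_1^2$ when $1\in\gamma$. Taking $j=1$, we find
$$\sum_{\gamma\not\ni1}\Pr(\mathcal M_\gamma\mid\mathbf Y)+\sum_{\gamma\ni1}\Pr(\mathcal M_\gamma\mid\mathbf Y)\,|1-c_\gamma|\le2\vartheta.\tag{A.2}$$
Consequently, for regular data,
$$|\hat\beta_j-q_jy_j|\le4c_*\vartheta|y_j|=O(n^{-4})\qquad(j\ge2).\tag{A.3}$$

### A.3 The Full Model Limits the Growth of the Others

Put
$$u_\gamma=-\log R_\gamma^2,\qquad A_\gamma(u)=\Pr(\mathcal M_\gamma)B_\gamma(e^{-u}),\qquad A(u)=\sum_{\gamma\ni1}A_\gamma(u).$$
The unnormalized posterior weight of $\mathcal M_\gamma$ is $A_\gamma(u_\gamma)$. By Lemma 1(a), any nonzero sum of translates of the $A_\gamma$ is a nonnegative combination of the functions $e^{-iu}$, $i=0,1,\dots$. It is therefore smooth, nonincreasing, and log-convex.

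Take $\beta_j=n^4$ for all $j\ge2$, and choose a regular dataset. By (A.3), $1-q_j\le2n^{-2}$ for each $j\ge2$. So the full model carries at least half the weight of the models containing predictor 1. For these models,
$$n^{-2}\beta_1^{-2}\le S_\gamma/T\le u_\gamma\le n^{10}\beta_1^{-2}.$$
Hence $A(n^{10}\beta_1^{-2})\le2A_F(u_F)$. Put $u_0=n^{-22}c_*^{-2}$. Varying $\beta_1$ and using Lemma 1(b) gives
$$A(u)\le2C_*\Pr(\mathcal M_F)\,(n^{12}/u)^{\nu/2}\qquad(0<u\le u_0).\tag{A.4}$$
At $\beta_1=c_*n^{10}$, inequality (A.2) gives $A(u_0)\ge\sum_{\gamma\ni1}A_\gamma(u_\gamma)>\Pr(\mathcal M_0)$.

For $D>0$, apply the mean value theorem to $\log A$ as a function of $\log u$, using (A.4) at $u=u_0n^{-D}$. There is $u_*\in(u_0n^{-D},u_0)$ with
$$-\frac{u_*A'(u_*)}{A(u_*)}\le\frac\nu2+\frac{\log\{2C_*\Pr(\mathcal M_F)/A(u_0)\}+(\nu/2)\log(n^{12}/u_0)}{D\log n}.$$
For $D$ large enough, possibly depending on the prior and on $n$,
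$$-u_*A'(u_*)/A(u_*)\le(1+\eta)d/2.\tag{A.5}$$
Under the assumptions of (b), the numerator of the last fraction is at most $18\nu\log n$, so $D=36/\eta$ suffices. Every coefficient needed here or below is then at most $n^{a_0}$, with $a_0=16+D/2$.

### A.4 A Coordinate That Contains Only Noise

Set
$$\bar u=(1+\sqrt\eta)u_*,\qquad\beta_1^2=N/\bar u,\qquad h^2=(1-\delta/2)I.$$
Then $\beta_1\ge c_*n^{10}$, $h\to\infty$, and $h^2=o(N)$. Draw a $k$-subset $J$ of $\{2,\dots,p\}$ uniformly, and then draw $j$ uniformly from $J$. Let $\beta^{(1)}$ equal $\beta_1$ in the first coordinate, $h$ on $J$, and 0 elsewhere. Let $\beta^{(0)}$ be the same vector with coordinate $j$ set to 0. Probabilities below include these draws.

Generate data under $\beta^{(0)}$. The risk is at most $(k+1)I$, and given $\beta^{(0)}$ the index $j$ is uniform over the $p-k$ zero coordinates. Thus $\hat\beta_j^2=O_P(I/N)$. By (A.3) and $1/|z_j|=O_P(1)$,
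$$q_j=O_P\big(\sqrt{(\log d)/d}\,\big).\tag{A.6}$$
For any fixed $t>0$ and regular data, (A.3) also gives
$$\sum_{i\ge2}q_i\le k+\#\{i:|z_i|\le t\}+t^{-1}\sqrt p\,\big(\|\hat\beta-\beta^{(0)}\|+1\big).$$
The right side is at most $tp+o_P(N)$, so $\sum_iq_i=o_P(N)$.

Take $m$ from Lemma 2 and let $\mathcal C=\{\gamma:1\in\gamma,\ j\notin\gamma,\ p_\gamma\le m\}$. With probability tending to 1, the following hold.

- The class $\mathcal C$ has at least half the weight of the models containing predictor 1, by (A.6) and Markov's inequality for $p_\gamma$.
- Every $\gamma\ni1$ has $u_\gamma\le e^{2\eta}\bar u$, because $S_{\{1\}}/N$ and $T/\beta_1^2$ tend to 1 in probability.
- Every $\gamma\in\mathcal C$ has $u_\gamma\ge e^{-2\eta}\bar u$, by Lemma 2.

On this event define
$$G(s)=\sum_{\gamma\in\mathcal C}A_\gamma(u_\gamma+s),\qquad s_0=e^{-2\eta}\bar u-u_*=\{\sqrt\eta+O(\eta)\}u_*.$$
Then $G(-s_0)\le A(u_*)$ and $G(0)\ge A(e^{2\eta}\bar u)/2$. Log-convexity of $A$ and (A.5) imply
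$$\log\frac{G(-s_0)}{G(0)}\le\log2+\{\sqrt\eta+O(\eta)\}\frac d2.$$
Log-convexity of $G$ now gives, for large $d$ and all $s>0$,
$$\log\frac{G(0)}{G(s)}\le\frac s{s_0}\log\frac{G(-s_0)}{G(0)}\le\{1+O(\sqrt\eta)\}\frac{d\,s}{2u_*}.\tag{A.7}$$

### A.5 Inserting a Signal

Let $\Delta=(z_j+h)^2-z_j^2=h^2\{1+o_P(1)\}$. Change two coordinates of the data to
$$y_j'=z_j+h,\qquad y_1'=(y_1^2-\Delta)^{1/2},$$
with any convention on the vanishing event $y_1^2<\Delta$. Since $\Delta/\beta_1\to0$ in probability, the density of $y_1'-\beta_1$, conditional on everything except $z_1$, converges pointwise to the standard normal density. By Scheffé's lemma, the law of the new data is within $o(1)$ in total variation of the law under $\beta^{(1)}$.

The change preserves $T$, so it preserves the weight of every model containing both 1 and $j$. With probability tending to 1, it increases each $u_\gamma$, $\gamma\in\mathcal C$, by at most
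$$(1+\eta)h^2/\beta_1^2=\{1+O(\sqrt\eta)\}\,u_*h^2/N.$$
By (A.7), the weight of $\mathcal C$ falls by a factor of at most
$$\exp\big[\{1+O(\sqrt\eta)\}\,dh^2/(2N)\big]\le d^{1/2-\delta/8},$$
provided that $\eta$ is small enough. The new inclusion probability is thus at most $2q_jd^{1/2-\delta/8}$, which is $o_P(1)$ by (A.6).

It follows that $q_j=o_P(1)$ under $\beta^{(1)}$, and (A.3) gives $\hat\beta_j=o_P(h)$. Since $j$ is uniform on $J$, the risk averaged over $J$ is at least $(1-o(1))kh^2$. Therefore $\mathrm{RI}\ge(1-o(1))kh^2/(k+2)$, which proves (A.1). ∎

## APPENDIX B: PROOFS OF LEMMAS 3 AND 4

Here and in Appendix C, $J$ is the support of $\beta$ and $k=|J|$. For a standard normal $Z$ and $t\ge1$, splitting the integral at $Z^2=2t$ gives
$$\mathbb E\big[Z^2\min(1,e^{Z^2/2-t})\big]=O(t^{3/2}e^{-t}).\tag{B.1}$$

### B.1 Proof of Lemma 3

Label the three terms of (4) by $a=1,2,3$. Let $Q$ give $(a,\gamma)$ probability proportional to term $a$ multiplied by $S_\gamma^{-\kappa}$, so that $\tilde\beta(\kappa)=\mathbb E_Qy_\gamma$. Extend $Q$ by a variable $\psi$ that, given $(a,\gamma)$, is gamma with shape $\kappa$ and rate $S_\gamma/2$. Given $a\ne3$, $\psi$, and the other indicators, the odds of including $j$ are
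$$\exp(\psi y_j^2/2-\lambda_a)\tag{B.2}$$
if fewer than $m$ other predictors are included. Otherwise they are 0. All estimates below are uniform in $\kappa$ and $\beta$.

*Exceptional sets.* Comparison with the third term gives, for $x>0$,
$$Q(a\ne3,\ S_\gamma\ge xNS/\nu)\le2(e^{8\eta}/x)^\kappa.\tag{B.3}$$
Since $\kappa\ge3$, it follows that $\mathbb E_QS_\gamma^2=O\{(NS/\nu)^2\}$. Also $\|y_\gamma-\beta\|^2\le2\|z\|^2+2S_\gamma$. By the Cauchy–Schwarz inequality, the complement of the event $\mathcal E$ of Lemma 2 contributes $O(Ne^{-c\nu/2})=o(\Lambda)$ to the expected supremum.

From now on work on $\mathcal E$. Call a set *negligible* if its $Q$-probability is $O(e^{-c\nu})$ for some $c=c(\eta)>0$. The $Q$-integral of $S_\gamma$ or $\|z\|^2$ over such a set is again $o(\Lambda)$. The following sets are negligible:

- $\{a\ne3,\ S_\gamma>e^{10\eta}N\}$, by (B.3);
- $\{a\ne3,\ p_\gamma=m\}$, whose probability is at most $2(eN/m)^me^{-m\sqrt L}e^{10\eta\kappa}$, by the same comparison;
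- $\{|\log(\psi S_\gamma/2\kappa)|>\eta\}$, by gamma tail bounds.

Outside them, if $a\ne3$, then
$$p_\gamma<m,\qquad e^{-11\eta}\tau\le\psi\le e^{2\eta}\tau.\tag{B.4}$$

*Which terms matter.* Let $a\in\{1,2\}$ and suppose that $k\lambda_a\le\eta\kappa/2$. Then $k=o(N)$, and the expected model size under $P_a$ is also $o(N)$. Hence
$$P_a(\gamma\supseteq J,\ p_\gamma\le m)\ge\tfrac12e^{-2k\lambda_a}\ge\tfrac12e^{-\eta\kappa}.$$
Such models have $S_\gamma\le e^\eta N$. The unnormalized mass of term $a$ is therefore at least $e^{-2\eta\kappa}/2$ if $a=1$, and at least $e^{-6\eta\kappa}/2$ if $a=2$. On $\mathcal E$, the masses of terms 2 and 3 never exceed $e^{-3\eta\kappa}$ and $e^{-7\eta\kappa}$, respectively. Since $\lambda_1/\kappa\le2\Lambda/N$ and $\kappa\Lambda\ge2NL/5$,
$$\begin{aligned}&\{a=2\}\text{ is negligible if }k\Lambda\le\eta N/4,\\&\{a=3\}\text{ is negligible if }k\Lambda\le\eta N\sqrt L/5.\end{aligned}\tag{B.5}$$

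*Nonzero coordinates.* By Jensen's inequality, the norm of the error on $J$ is at most
$$\Big(\sum_{j\in J}z_j^2\Big)^{1/2}+\Big(\mathbb E_Q\sum_{j\in J\setminus\gamma}y_j^2\Big)^{1/2}.$$
The last sum is at most $S_\gamma$, and it vanishes when $a=3$. For $\lambda\ge1$ and real $t$ we have $t^2\min(1,e^{\lambda-\psi t^2/2})\le2\lambda/\psi$. By (B.2) and (B.4),
$$\mathbb E_Q\sum_{j\in J\setminus\gamma}y_j^2\le\frac{2k\lambda_1e^{11\eta}}\tau+o(\Lambda)\le e^{14\eta}\frac\nu{\nu-1}k\Lambda+o(\Lambda).$$
These coordinates thus contribute at most $\{e^{14\eta}+o(1)\}(k+1)\Lambda$.

*Zero coordinates.* Their squared error is at most
$$\mathbb E_Q\sum_{j\notin J}z_j^2\,Q(j\in\gamma\mid a,\psi)^2.$$
For $a=1$ and $\psi\le e^{2\eta}\tau$,
$$\psi z_j^2-2\lambda_1\le e^{2\eta}\max(1,2\tau)\,(z_j^2/2-e^\eta L).$$
By (B.2), the squared inclusion probability is at most $\min\{1,\exp(z_j^2/2-e^\eta L)\}$, whatever the value of $\kappa$. By (B.1), the expected contribution is $o(pe^{-L})=o(\Lambda)$.

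For $a=2$ and $\psi\le e^{2\eta}\tau$, the contribution is at most $\sum_jz_j^2\min(1,e^{2z_j^2-2\sqrt L})$, which has expectation $o(N)$. By (B.5) it need be counted only when $k\Lambda>\eta N/4$, and then it is $o(k\Lambda)$.

For $a=3$ the contribution is at most $\|z\|^2$. It need be counted only when $k\Lambda>\eta N\sqrt L/5$, and then its expectation is also $o(k\Lambda)$. Adding the contributions proves the lemma. ∎

### B.2 Proof of Lemma 4

Constants in this proof depend only on $n$, $p$, and $\eta$. By (3) and (5), the posterior density of $(\gamma,s)$ is proportional to
$$\{w_\gamma(\kappa(s))+\epsilon\}\,e^{K(s)}(1+e^sS_\gamma/T)^{-N/2}.$$
Put $t=\log(T/S)\ge0$ and $x_\gamma=\log(S_\gamma/S)\ge0$, and substitute $v=s-t+x_\gamma$. The posterior density of $(\gamma,v)$ is proportional to $f_\gamma(v)\rho(v)$, where
$$f_\gamma(v)=\{w_\gamma(\kappa(v+t-x_\gamma))+\epsilon\}\,e^{K(v+t-x_\gamma)-K(v+t)}$$
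and $\rho$ is the probability density proportional to
$$\rho_0(v)=e^{K(v+t)-K(t)}(1+e^v)^{-N/2}.$$

The functions $w_\gamma$ are bounded and Lipschitz, and $w_F$ is bounded away from 0. The function $\kappa(\cdot)$ is nonincreasing, $\epsilon$-Lipschitz, and at least 2. Writing $\bar\kappa=\kappa(v+t)$, we obtain
$$f_F\ge1/C,\qquad f_\gamma\le Ce^{-2x_\gamma},\qquad|f_\gamma-w_\gamma(\bar\kappa)e^{-\bar\kappa x_\gamma}|\le C\epsilon(1+x_\gamma^2)e^{-2x_\gamma}.$$
Moreover, $\|y_\gamma-y\|\le\sqrt S\,e^{x_\gamma/2}$. Replacing $f_\gamma$ by $w_\gamma(\bar\kappa)e^{-\bar\kappa x_\gamma}$ therefore moves the posterior mean of $y_\gamma$ by at most $C\epsilon\sqrt S$. After the replacement, that mean is a weighted average of $\tilde\beta(\bar\kappa)$ over $v$.

It remains to bound the shrinkage. Since
$$\|y_\gamma\|/(1+g)\le\sqrt T e^{-s}=\sqrt S\,e^{x_\gamma-v-t/2},$$
its posterior mean is at most $C\sqrt S\,e^{-t/2}\int e^{-v}\rho(v)\,dv$. We have $\rho_0(v)\le\min(1,e^{2v})$, so $\int e^{-v}\rho_0(v)\,dv\le2$. Also
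$$\int\rho_0(v)\,dv\ge2^{-N/2}\int_0^\infty e^{-\epsilon(tv+v^2/2)}\,dv\ge\frac1{C(\epsilon t+\sqrt\epsilon)}.$$
The shrinkage is thus at most $C\sqrt S\,e^{-t/2}(\epsilon t+\sqrt\epsilon)$, which is $O(\sqrt{\epsilon S})$ uniformly in $t\ge0$. ∎

## APPENDIX C: PROOF OF THEOREM 3

The data are generated with unit precision, and $\phi$ now denotes the posterior variable. A probability is *negligible* if it is $O(e^{-c\nu})$ for some $c=c(\xi)>0$, uniformly in $\beta$. Put
$$\psi=\phi/v,\qquad r=\psi S/\nu,\qquad D(x)=x-1-\log x,\qquad f(u)=e^{-u/2}+\omega\int_0^1e^{-bu/2}\,db.$$
Integrate out $\beta$ and the $b_j$. With respect to $d\log\psi$ and the prior on $v$, the posterior density is proportional to
$$\psi^{p/2}\,e^{-\nu D(rv)/2}\prod_jf(\psi y_j^2).\tag{C.1}$$
Given $(\psi,v)$, the posterior mean of $\beta_j$ is $y_j(1-\bar b_j/v)$, where $\bar b_j=\bar b(\psi y_j^2)$ and $\bar b=-2f'/f\in(0,1]$.

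For $u\ge2$ the integral in $f$ is at least $1/u$. Hence $u\bar b(u)\le\min(u,u^2e^{-u/2}/\omega)+2$. With $\ell=2(1+7\xi)\log p$, it follows that for large $p$ and all $u\ge0$,
$$u\bar b(u)\le\ell.\tag{C.2}$$
Directly from the definition of $f$, we also have $1-\bar b(u)\le\min(1,\omega e^{u/2})$.

Call $\beta$ *sparse* if $k\le p/\sqrt{\log p}$. We work on the event that $|S/\nu-1|\le\xi^2$, that $\|z\|^2\le(1+\xi^2)p$, and that, if $\beta$ is sparse,
$$S+\sum_{j\notin J}\min\big(z_j^2,2\sqrt{\log p}\big)\ge(1-2\xi^2)N,\qquad\#\{j\notin J:z_j^2\ge1/25\}\ge3p/4.\tag{C.3}$$
Its complement has negligible probability. This follows from $p\ge\nu$, chi-squared tail bounds, and Hoeffding's inequality after truncating $z_j^2$ at a large constant.

### C.1 The Posterior of $v$ Given $\psi$

Before normalization, $x=rv=\phi S/\nu$ has an atom of mass $e^{-\nu D(r)/2}$ at $r$, and density $e^{-\xi^2\nu}rx^{-2}e^{-\nu D(x)/2}$ on $(r,\infty)$. The continuous part is a gamma distribution, with shape $\nu/2-1$ and rate $\nu/2$, conditioned to exceed $r$.

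If $r\le1-3\xi$, then $D(r)\ge9\xi^2/2$. Comparison with the interval $[1,1+\nu^{-1/2}]$ bounds the probability of the atom by $C\sqrt\nu\,r^{-1}\exp\{\xi^2\nu-\nu D(r)/2\}$. This is negligible even after multiplication by $r^{-2}$, because $r^{-1}\le e^{1+D(r)}$.

If $r\ge1-\xi$, then $D(r)-D(rv)\le\xi^2$ for all $v\ge1$. The continuous part then has probability at most $e^{-\xi^2\nu/2}$.

Together with gamma tail bounds, these facts give $\mathbb E[x^{-2}\mid\psi,\mathbf Y]\le C$. They also show that, uniformly in $r$ and outside a set of negligible probability,
$$1-3\xi\le x\le(1+\xi^2)\max(r,1),\qquad v=1\ \text{ if }r\ge1-\xi.\tag{C.4}$$

### C.2 The Posterior of $\psi$

The density of $\log\psi$ is proportional to $\psi^{p/2}G(r)\prod_jf(\psi y_j^2)$, where
$$G(r)=e^{-\nu D(r)/2}+e^{-\xi^2\nu}\,r\int_r^\infty x^{-2}e^{-\nu D(x)/2}\,dx.$$
Differentiation gives $G'(r)\ge r^{-1}e^{-\nu D(r)/2}\{\nu(1-r)/2-1\}$. For large $\nu$ this is nonnegative on $r\le1-\xi^2$. For $\psi\le1-k\ell/p-2\xi^2$, inequality (C.2) therefore shows that the log density has slope at least
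$$\tfrac12\big(p-\psi\|z\|^2-k\ell\big)\ge\xi^2p/2.$$
Hence $\psi\ge1-k\ell/p-3\xi^2$ outside a set of negligible probability. Using (C.4), we get
$$\min(r,1)\ge1-k\ell/p-4\xi^2,\qquad1/v\ge1-k\ell/p-5\xi^2.$$
If $k\ell\le\xi p/2$, then $r\ge1-\xi$ and so $v=1$. Otherwise $5\xi^2p\le10\xi k\ell$. In both cases,
$$p(1-1/v)\le(1+10\xi)k\ell.\tag{C.5}$$

For sparse $\beta$ we also need an upper bound on $\psi$. Compare the density of $\log\psi$ at $\psi\ge1+5\xi$ with its value at any $\psi'\in[1,1+\xi^2]$. The function $f$ is decreasing, so the coordinates in $J$ can be dropped from the ratio. For the other factors use
$$e^{-u/2}\le f(u)\le(1+p\omega)e^{-\min(u/2,\,\log p)}.$$
Also, $G(r)\ge e^{-\nu D(r)/2}$ always, and $G(r)\le2e^{-\nu D(r)/2}$ for $r\ge1$. Twice the log ratio is then at most
$$N\log\psi+(1+3\xi^2)N-H(\psi)+o(N),\tag{C.6}$$
where $H(\psi)=\psi S+\sum_{j\notin J}\min(\psi z_j^2,2\log p)$.

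For $\psi\le\sqrt{\log p}$, the first part of (C.3) bounds (C.6) by
$$-N\{D(\psi)-2\xi^2\psi-3\xi^2-o(1)\}\le-\xi^2N.$$
For larger $\psi$, the second part gives
$$H(\psi)\ge\psi S+\tfrac34p\min(\psi/25,\,2\log p)\ge\tfrac65N\log\psi.$$
To check the last inequality when $\psi\le p^{5/4}$, note that the minimum is at least $\frac85\log\psi$ and that $\psi S\ge\frac65\nu\log\psi$. When $\psi>p^{5/4}$, the term $\psi S$ alone suffices because $N\le2p$. Integrating the density ratio shows that, for sparse $\beta$, the event $\psi>1+5\xi$ has negligible probability.

### C.3 The Risk

By Jensen's inequality it suffices to bound the squared error of the posterior mean given $(\psi,v)$, averaged over the data and the posterior. Write this error as $U+V$, where
$$(U_j,V_j)=\begin{cases}(-y_j\bar b_j/v,\ \ z_j),&j\in J,\\ \big(z_j(1-1/v),\ \ z_j(1-\bar b_j)/v\big),&j\notin J.\end{cases}$$
Outside the exceptional sets, (C.4) gives $1/\phi\le1+4\xi$. By (C.2) and (C.5),
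$$\|U\|^2\le\frac{k\ell}{\phi v}+\|z\|^2\Big(1-\frac1v\Big)^2\le(1+11\xi)k\ell\Big\{\frac1v+\Big(1-\frac1v\Big)\Big\}=(1+11\xi)k\ell.$$

If $\beta$ is not sparse, then $\mathbb E\|V\|^2\le p\le k\sqrt{\log p}$. If it is sparse, we may assume $\psi\le1+5\xi$. Then for $j\notin J$,
$$1-\bar b_j\le\min(1,e^{z_j^2/2-t}),\qquad t=\frac{1+6\xi}{1+5\xi}\log p.$$
By (B.1), the expected contribution of $\|V\|^2$ is at most $k+o(1)$.

Finally, (C.2) always gives $\|U+V\|^2\le2\|z\|^2+2p\ell/\phi$. The right side has second moment $O(p^2\ell^2)$, by the bound on $\mathbb E[x^{-2}\mid\psi,\mathbf Y]$. The exceptional sets therefore contribute $O(p\ell e^{-c\nu/2})$, which is $o(1)$ because $\nu/\log p\to\infty$. Minkowski's inequality yields
$$\mathbb E\|\hat\beta-\beta\|^2\le\{1+11\xi+o(1)\}(k+1)\ell$$
uniformly in $\beta$, and the theorem follows. ∎
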